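\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tav}{\bar t_{\mathrm{mix}}^{(R_\alpha)}}
\newcommand{\two}{t_{\mathrm{mix}}^{(R_\alpha)}}
\newcommand{\tls}{t_{\mathrm{LS}}}

\title{Matching spectral bounds on average R\'enyi mixing times and their applications}
\author{Claude}
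\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the $\pi$-weighted R\'enyi and $\alpha$-divergence mixing times of every finite ergodic reversible Markov chain, at every order $\alpha>1$ and every precision, up to constants that depend only on $\alpha$. The answer is the best constant in an entropy inequality for orthonormal systems of functions, and the leading constants in both the upper and the lower bound are optimal. This replaces the spectral bounds of Wang and Choi, which differ by a multiple of $\ln(1/\pi_{\min})$ relaxation times. We give two applications. First, a comparison of Dirichlet forms implies a comparison of these mixing times for all $\alpha>1$; this is classical for $\alpha=2$ and false for $\alpha\le1$. Second, for $\alpha>2$ we find the order of the largest ratio between the worst-case and the average mixing time.
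\end{abstract}

\section{Introduction}

How far apart in time must two observations of a stationary Markov chain be for them to be nearly independent, and can this time be read off from the spectral decomposition of the chain? We answer this question for reversible chains, with dependence measured by a R\'enyi divergence of order larger than one.

Let $P$ be an irreducible, aperiodic and $\pi$-reversible transition matrix on a finite set $\X$, and let $\Pi(x,y)=\pi(y)$. \citet{WC23} study the divergence
\[
R_\alpha(P^t\|\Pi)=\frac1{\alpha-1}\ln\sum_{x,y}\pi(x)\pi(y)\Big(\frac{P^t(x,y)}{\pi(y)}\Big)^\alpha
\]
and the average mixing time
\[
\tav(\varepsilon,P):=\min\{t\ge1:R_\alpha(P^t\|\Pi)<\varepsilon\}.
\]
The $\alpha$-divergence $D_\alpha=(e^{(\alpha-1)R_\alpha}-1)/(\alpha-1)$ gives the same mixing times after a change of precision: for $\alpha>1$,
\[
\bar t_{\mathrm{mix}}^{(D_\alpha)}(\varepsilon,P)=\tav\Big(\frac{\ln(1+(\alpha-1)\varepsilon)}{\alpha-1},P\Big).
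\]
Write $\gamma_*$ for the absolute spectral gap and $\pi_{\min}=\min_x\pi(x)$. For $\alpha>1$ and small $\varepsilon$, the main theorem of \citet[Theorem 4.3]{WC23} states that
\begin{equation}\label{eq:WC}
\frac{1}{2\ln\frac1{1-\gamma_*}}\ln\frac{\pi_{\min}^2}{8\varepsilon}
\le\bar t_{\mathrm{mix}}^{(D_\alpha)}(\varepsilon,P)
\le\frac1{\gamma_*}\ln\frac{2\alpha}{(\alpha-1)\pi_{\min}\varepsilon}.
\end{equation}
The left side is positive only for $\varepsilon<\pi_{\min}^2/8$. At a fixed precision on a large state space, \eqref{eq:WC} therefore does not give the order of the mixing time.

Our main contribution is a pair of \textbf{bounds that match for every chain and every precision}. Put
\[
\kappa:=\frac{\alpha-2}{\alpha-1},\qquad \cE(f):=\langle f,-\ln|P|\,f\rangle_\pi,\qquad
\Ent(g):=\pi(g\ln g)-\pi(g)\ln\pi(g).
\]
Let $T_\alpha(\varepsilon)$ be the least $s\ge0$ such that
\begin{equation}\label{eq:ineq}
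\sum_ip_i\ln\frac1{p_i}+\kappa\Ent\Big(\sum_ip_if_i^2\Big)\le s\sum_ip_i\,\cE(f_i)+\varepsilon
\end{equation}
for all probability vectors $(p_i)$ and all orthonormal systems $(f_i)$ in $\ell^2(\pi)$ with $\cE(f_i)<\infty$. Finally, set
\begin{equation}\label{eq:ab}
(a_\alpha,b_\alpha):=
\begin{cases}
\big(\frac{\alpha-1}{\alpha},\ \frac12\big),&1<\alpha\le2,\\[3pt]
\big(\frac12,\ \frac{\alpha-1}{\alpha-2}\ln\frac\alpha2\big),&\alpha>2.
\end{cases}
\end{equation}

\begin{theorem}[Summary of Theorem \ref{thm:main} and Examples \ref{ex:cube}--\ref{ex:bd}]\label{thm:intro}
For all $P$ as above, $\alpha>1$ and $\varepsilon>0$,
\[
a_\alpha T_\alpha(\varepsilon)-1\le\tav(\varepsilon,P)\le b_\alpha\big(T_\alpha(\varepsilon)+2|\kappa|\big)+2.
\]
For every $\alpha$ and $\varepsilon$, both $a_\alpha$ and $b_\alpha$ are best possible.
\end{theorem}

Two consequences deserve mention.
\begin{itemize}
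\item Comparison of chains (Theorem \ref{thm:comp}): in continuous time, if two $\pi$-reversible chains have Dirichlet forms $\cE\le A\cE'$, then the average mixing time of the second is at most $Ab_\alpha/a_\alpha$ times that of the first, at the same $\alpha$ and $\varepsilon$. No such statement holds for $0<\alpha\le1$.
\item Orders above two (Proposition \ref{prop:ls}): if $\tls$ is the inverse log-Sobolev constant of $\cE$, then for $\alpha>2$ and $\varepsilon\le1/4$ the number $T_\alpha(\varepsilon)$ is within a factor $6$ of $T_2(\varepsilon)+\kappa\tls$. Here $T_2$ depends only on the eigenvalues of $P$.
\end{itemize}

\citet[Theorem 4.4]{WC23} also compare $\tav$ with the worst-case mixing time $\two$, assuming that $\varepsilon$ is below a multiple of $\pi_{\min}^6$. For $\alpha>2$ we obtain a \textbf{comparison with no relation assumed between $\varepsilon$ and $\pi_{\min}$}.

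\begin{theorem}[Summary of Theorem \ref{thm:worst} and Example \ref{ex:worst}]
For $\alpha>2$ and $\varepsilon\le1/4$,
\[
\two(\varepsilon,P)\le C_\alpha\ln\Big(3+\frac{\ln(1/\pi_{\min})}{\ln(1/\varepsilon)}\Big)\,\tav(\varepsilon,P),
\]
and the logarithmic factor is of optimal order.
\end{theorem}

We now place these results in the literature. The identity $R_2(P^t\|\Pi)=\ln\Tr P^{2t}$ is classical. It gives the case $\alpha=2$ of Theorem \ref{thm:intro} and, by the eigenvalue comparison of \citet{DS93}, the robustness of the average $L^2$ mixing time. \citet{HK20} record this fact and prove that the average total variation mixing time is not robust. For transitive chains the average and worst-case times coincide, and all orders $\alpha>1$ are known to be comparable. We know of no earlier characterization for general reversible chains at an order $\alpha\in(1,\infty)\setminus\{2\}$. Work after \citet{WC23} includes spectral-gap bounds for the average total variation distance \citep{WA24} and for worst-case $f$-divergences \citep{GZB24}, a classification of worst-case cutoff \citep{WC24}, and bounds through R\'enyi contraction coefficients \citep{VEG26}. The worst-case $L^2$ mixing time is determined by the log-Sobolev constant up to a factor $\ln\ln(1/\pi_{\min})$ \citep{DS96} and by hitting times up to a constant \citep{HP18}, but it is sensitive to bounded changes of the edge weights \citep{H18}.

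Inequalities of the shape \eqref{eq:ineq} with $\kappa=1$ appear in \citet{DFLP06}, \citet{Ru11} and \citet{FL12}, and Proposition \ref{prop:trace} is a version of the Golden--Thompson argument used in the first and third of these papers. Our lower bound for $\alpha<2$ adapts the interpolation proof of the Hausdorff--Young inequality for integral operators \citep{Ru77}. Our upper bounds use the tensor power trick and the method of types, and for $\alpha>2$ the gradual change of exponent is in the spirit of \citet{G75}. The main new ingredient is an estimate for the singular values of a chain restricted to one type class (Proposition \ref{prop:orbit}).

Section \ref{sec:def} fixes notation and lists the standard results we use. Section \ref{sec:prop} compares $R_\alpha(P^t\|\Pi)$ with the defect in \eqref{eq:ineq}. Section \ref{sec:app} derives the statements on mixing times and gives the examples showing that they are sharp.

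\section{Basic definitions}\label{sec:def}

Throughout, $P\ne\Pi$ is irreducible, aperiodic and $\pi$-reversible on a set $\X$ with $n$ points. Its eigenvalues are $1=\lambda_1,\lambda_2,\dots,\lambda_n$, with orthonormal eigenfunctions $\phi_1,\dots,\phi_n$ in the real space $\ell^2(\pi)$. We write
\[
\lambda_*:=\max_{i\ge2}|\lambda_i|,\qquad \tau:=\frac1{\ln(1/\lambda_*)},\qquad h_t(x,y):=\frac{P^t(x,y)}{\pi(y)}=h_t(y,x).
\]
By data processing and ergodicity, $R_\alpha(P^t\|\Pi)$ is non-increasing in $t$ and tends to $0$. Unless stated otherwise $\alpha>1$, and
\[
p:=\frac\alpha{\alpha-1},\qquad\kappa=2-p=1-\frac1{\alpha-1}<1 .
\]
An operator $X$ has \emph{kernel} $k$ if $Xf(x)=\sum_y\pi(y)k(x,y)f(y)$. Thus $P^t$ has kernel $h_t$. Functions also act as multiplication operators. We write $\|f\|_q$ for the norm in $\ell^q(\pi)$, and $\|X\|_{(q)}$ for the Schatten norm, which is the $\ell^q$ norm of the singular values of $X$ on $\ell^2(\pi)$. In particular $\|X\|_{(2)}^2=\sum_{x,y}\pi(x)\pi(y)|k(x,y)|^2$.

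\begin{definition}[States, entropy and energy]
A state is a positive semidefinite operator $\rho=\sum_ip_i\langle\cdot,f_i\rangle_\pi f_i$ of trace one, where $(f_i)$ is orthonormal. Its diagonal is the probability measure $\mu_\rho(x):=\pi(x)\sum_ip_if_i(x)^2$. We set
\[
S(\rho):=\sum_ip_i\ln\frac1{p_i},\qquad
\KL(\rho):=\sum_x\mu_\rho(x)\ln\frac{\mu_\rho(x)}{\pi(x)},\qquad
\cE(\rho):=\sum_ip_i\cE(f_i),
\]
where $\cE(f):=\sum_j\langle f,\phi_j\rangle_\pi^2\ln(1/|\lambda_j|)$ and $0\cdot\infty=0$.
\end{definition}

The energy $\cE(\rho)$ is finite exactly when the range of $\rho$ lies in the range of $P$. Also $\Var_\pi f\le\tau\cE(f)$ for every $f$.

\begin{definition}[Free energy of order $\alpha$]
For $s\ge0$ and $\varepsilon>0$,
\begin{align*}
F_\alpha(s)=F_\alpha(s,P)&:=\max_{\rho:\ \cE(\rho)<\infty}\big\{S(\rho)+\kappa\,\KL(\rho)-s\,\cE(\rho)\big\},\\
T_\alpha(\varepsilon)=T_\alpha(\varepsilon,P)&:=\min\{s\ge0:F_\alpha(s)\le\varepsilon\}.
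\end{align*}
\end{definition}

The function $F_\alpha$ is continuous, convex and non-increasing in $s$, and it is non-negative because $\Pi$ is a state. Proposition \ref{prop:lower} will show that it tends to $0$, so $T_\alpha(\varepsilon)$ is finite. Both $F_\alpha$ and $T_\alpha$ are non-decreasing in $\alpha$, because $\kappa$ is.

The proofs rely on the following standard results.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S:holder} Schatten norms satisfy H\"older's inequality, and $\|X\|_{(q/\theta)}\le\|X\|_{(q)}^\theta\|X\|_{(\infty)}^{1-\theta}$ for $0<\theta\le1$. If $X$ has a kernel $k\ge0$ with row sums $\sum_y\pi(y)k(x,y)\le a$ and column sums $\sum_x\pi(x)k(x,y)\le b$, then $\|X\|_{(\infty)}\le\sqrt{ab}$ (Schur's test).
\item\label{S:interp} Let $z\mapsto X_z$ be a bounded analytic matrix function on $0\le\operatorname{Re}z\le1$. If $\|X_z\|_{(\infty)}\le1$ for $\operatorname{Re}z=0$ and $\|X_z\|_{(2)}\le C$ for $\operatorname{Re}z=1$, then $\|X_\theta\|_{(2/\theta)}\le C^\theta$ for $0<\theta<1$ \citep[Chapter 2]{S05}.
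\item\label{S:GT} For self-adjoint $X,Y$ and $q\ge1$, $\Tr e^{q(X+Y)}\le\Tr\big[(e^{Y/2}e^Xe^{Y/2})^q\big]$ \citep{A90}.
\item\label{S:dpi} The relative entropy $\Tr\rho(\ln\rho-\ln\rho')$ of two states is at least the Kullback--Leibler divergence of $\mu_\rho$ with respect to $\mu_{\rho'}$ \citep{L75}. Its non-negativity gives the Gibbs principle $\max_\rho\{S(\rho)+\Tr\rho X\}=\ln\Tr e^X$ for self-adjoint $X$.
\item\label{S:roth} $\Ent(f^2)\le\Ent\big((f-\pi(f))^2\big)+2\Var_\pi f$ for real $f$ \citep{Ro85}.
\end{enumerate}
The Gibbs principle on the range of $P$ gives
\begin{equation}\label{eq:F2}
F_2(s)=\ln\sum_{i:\ \lambda_i\ne0}|\lambda_i|^s .
\end{equation}

\section{Properties of $F_\alpha(s)$}\label{sec:prop}

In this section we bound $R_\alpha(P^t\|\Pi)$ above and below by values of $F_\alpha$. Only the time is changed in these bounds. There is no additive or multiplicative loss in the divergence, which is why the results hold at every precision. The steps are:
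\begin{itemize}
\item weighted trace inequalities and the lower bound: Propositions \ref{prop:trace} and \ref{prop:lower};
\item tensorization and the estimate on one orbit: Propositions \ref{prop:tensor} and \ref{prop:orbit};
\item the upper bound: Proposition \ref{prop:upper};
\item the relation with the log-Sobolev constant: Proposition \ref{prop:ls}.
\end{itemize}

\begin{proposition}[Weighted trace inequalities]\label{prop:trace}
Let $K$ be positive semidefinite with kernel $k$, and put $k_\Delta(x):=k(x,x)$. Let $\rho$ be a state whose range lies in that of $K$. For every function $w>0$ and all $q,v\ge1$,
\begin{align}
S(\rho)+q\Tr(\rho\ln K)+2q\,\mu_\rho(\ln w)&\le q\ln\|wKw\|_{(q)},\label{eq:tr1}\\
S(\rho)+\Tr(\rho\ln K)+(1-1/v)\,\KL(\rho)&\le\ln\|k_\Delta\|_v.\label{eq:tr2}
\end{align}
\end{proposition}

\begin{proof}
Take $X=\ln(K+\delta I)$ and $Y=2\ln w$. Apply the Gibbs principle to $q(X+Y)$, then apply \ref{S:GT} and let $\delta\downarrow0$. This gives \eqref{eq:tr1}.

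Next take $q=1$ and $w^2=(\mu_\rho/\pi+\delta)^{1-1/v}$ in \eqref{eq:tr1}. H\"older's inequality gives $\Tr(wKw)=\pi(w^2k_\Delta)\le(1+\delta)^{1-1/v}\|k_\Delta\|_v$, and \eqref{eq:tr2} follows as $\delta\downarrow0$.
\end{proof}

For $\alpha<2$, the right weight is a power of the $\ell^\alpha$ norm of the rows of $h_t$.

\begin{proposition}[Lower bound]\label{prop:lower}
For every $\alpha>1$ and every even $t\ge2$,
\[
F_\alpha(t/a_\alpha)\le R_\alpha(P^t\|\Pi).
\]
\end{proposition}

\begin{proof}
Put $g(x):=\sum_y\pi(y)h_t(x,y)^\alpha>0$ and $M:=\pi(g)$, so that $R_\alpha(P^t\|\Pi)=(1-\kappa)\ln M$. Fix a state $\rho$ of finite energy.

Suppose that $\alpha\ge2$. By Jensen's inequality,
\[
h_{2t}(x,x)^{\alpha-1}=\Big(\sum_yP^t(x,y)h_t(x,y)\Big)^{\alpha-1}\le g(x).
\]
Hence \eqref{eq:tr2} with $K=P^{2t}$ and $v=\alpha-1$ gives $S(\rho)-2t\cE(\rho)+\kappa\KL(\rho)\le(1-\kappa)\ln M$, as required.

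Suppose that $\alpha<2$, so that $p>2$ and $\kappa<0$. Let $X_z$ have kernel
\[
h_t(x,y)^{\alpha(1-z/2)}\big(g(x)g(y)\big)^{(z-1)/2},
\]
taken to be $0$ where $h_t=0$. If $\operatorname{Re}z=1$, then $\|X_z\|_{(2)}^2=M$. If $\operatorname{Re}z=0$, then the Cauchy--Schwarz inequality and the symmetry of $h_t$ give, for complex functions $u,u'$,
\[
|\langle u,X_zu'\rangle_\pi|\le\sum_{x,y}\pi(x)\pi(y)h_t(x,y)^\alpha\frac{|u(x)|}{\sqrt{g(x)}}\frac{|u'(y)|}{\sqrt{g(y)}}\le\|u\|_2\|u'\|_2 .
\]
We have $X_{2/p}=wP^tw$ with $w=g^{\kappa/(2p)}$, so \ref{S:interp} yields $\|wP^tw\|_{(p)}^p\le M$. Since $t$ is even, $P^t$ is positive semidefinite, and \eqref{eq:tr1} gives
\[
S(\rho)-pt\,\cE(\rho)+\kappa\,\mu_\rho(\ln g)\le\ln M.
\]
By Jensen's inequality $\mu_\rho(\ln g)\le\KL(\rho)+\ln M$. As $\kappa<0$, we conclude that
\[
S(\rho)-pt\,\cE(\rho)+\kappa\KL(\rho)\le(1-\kappa)\ln M.\qedhere
\]
\end{proof}

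The upper bound will be proved for high tensor powers of $P$. The next result lets us return from them to $P$.

\begin{proposition}[Tensorization]\label{prop:tensor}
For $N\ge1$ and $s\ge0$, $F_\alpha(s,P^{\otimes N})\le NF_\alpha(s,P)$.
\end{proposition}

\begin{proof}
Let $\rho$ be a state of finite energy on $\ell^2(\pi)^{\otimes N}$, and let $\rho_1,\dots,\rho_N$ be its partial traces on the $N$ factors. On the range of $P^{\otimes N}$, the operator $\ln|P^{\otimes N}|$ is the sum of the operators $\ln|P|$ on the factors. Therefore $\cE(\rho)=\sum_i\cE(\rho_i)$. The marginals of $\mu_\rho$ are the measures $\mu_{\rho_i}$. Put
\[
I_1:=\sum_iS(\rho_i)-S(\rho),\qquad I_2:=\KL(\rho)-\sum_i\KL(\rho_i).
\]
Then $I_1$ is the relative entropy of $\rho$ with respect to $\bigotimes_i\rho_i$, and $I_2$ is the Kullback--Leibler divergence of their diagonals. By \ref{S:dpi}, $0\le I_2\le I_1$. Since $\kappa<1$, we get $\kappa I_2\le I_1$, that is,
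\[
S(\rho)+\kappa\KL(\rho)\le\sum_i\big(S(\rho_i)+\kappa\KL(\rho_i)\big).\qedhere
\]
\end{proof}

Call $P$ \emph{$m$-symmetric} if there is a group of permutations of $\X$ that preserves $P$, hence also $\pi$, and has at most $m$ orbits on $\X\times\X$. The group then has at most $m$ orbits on $\X$ as well. Permuting coordinates shows that $P^{\otimes N}$ is $(N+1)^{n^2}$-symmetric.

\begin{proposition}[Singular values on an orbit]\label{prop:orbit}
Let $P$ be $m$-symmetric and let $A\subseteq\X$ be an orbit. If $s\ge0$ and $q:=s+2|\kappa|\ge1$, then
\[
\|P\one_A\|_{(q)}^q\le m\,e^{F_\alpha(s)}\,\pi(A)^\kappa .
\]
\end{proposition}

\begin{proof}
Let $\sigma_j$ be the distinct positive singular values of $P\one_A$, with multiplicities $n_j$. Choose an orthonormal basis $(v_{ji})_{i\le n_j}$ of the eigenspace of $\one_AP^2\one_A$ with eigenvalue $\sigma_j^2$. These functions vanish outside $A$, and the functions $u_{ji}:=Pv_{ji}/\sigma_j$ are orthonormal. Put
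\[
Z:=\|P\one_A\|_{(q)}^q,\qquad\omega_j:=\frac{n_j\sigma_j^q}{Z},\qquad\ell:=\sum_j\omega_j\ln\frac1{\sigma_j}.
\]
We test $F_\alpha(s)$ on the state $\rho$ that gives weight $\sigma_j^q/Z$ to each $u_{ji}$. Its entropy is
\begin{equation}\label{eq:S}
S(\rho)=\ln Z+q\ell .
\end{equation}
Each $u_{ji}$ lies in the range of $P$, and Jensen's inequality gives
\[
\cE(u_{ji})\le\frac12\ln\sum_{l:\ \lambda_l\ne0}\frac{\langle u_{ji},\phi_l\rangle_\pi^2}{\lambda_l^2}\le\frac12\ln\frac{\|v_{ji}\|_2^2}{\sigma_j^2}=\ln\frac1{\sigma_j}.
\]
Consequently
\begin{equation}\label{eq:E}
\cE(\rho)\le\ell .
\end{equation}

It remains to estimate $\KL(\rho)$. The probability densities
\[
e_j:=\frac1{n_j}\sum_iv_{ji}^2,\qquad f_j:=\frac1{n_j}\sum_iu_{ji}^2
\]
do not depend on the choice of basis. The group commutes with $P$ and $\one_A$, so both are invariant under it. In particular $e_j=\one_A/\pi(A)$. Minkowski's inequality now gives
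\[
\sqrt{f_j}\le\frac{P\sqrt{e_j}}{\sigma_j}=\frac{P\one_A}{\sigma_j\sqrt{\pi(A)}},
\]
where $P\one_A$ here denotes the function $P(\cdot,A)$. Thus $\max f_j\le1/(\sigma_j^2\pi(A))$ and $\pi(\sqrt{f_j})\le\sqrt{\pi(A)}/\sigma_j$. Every probability density $f$ satisfies $-2\ln\pi(\sqrt f)\le\Ent(f)\le\ln\max f$. Hence
\[
\Big|\Ent(f_j)-\ln\frac1{\pi(A)}\Big|\le2\ln\frac1{\sigma_j}.
\]
Sample $j$ from $\omega$ and then $x$ from $f_j\pi$. The law of $x$ is $\mu_\rho$, so the mutual information of $j$ and $x$ equals $\sum_j\omega_j\Ent(f_j)-\KL(\rho)$. Since each $f_j$ is constant on orbits, this is also the mutual information of $j$ and the orbit of $x$, and it lies in $[0,\ln m]$. Using $\kappa<1$, we obtain
\begin{equation}\label{eq:K}
\kappa\KL(\rho)\ge-\kappa\ln\pi(A)-2|\kappa|\ell-\ln m .
\end{equation}
When we combine \eqref{eq:S}, \eqref{eq:E} and \eqref{eq:K}, the terms in $\ell$ cancel because $q=s+2|\kappa|$. This leaves $F_\alpha(s)\ge\ln Z-\kappa\ln\pi(A)-\ln m$.
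\end{proof}

We now combine the estimates for the different orbits along the paths of the chain.

\begin{proposition}[Upper bound]\label{prop:upper}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $1<\alpha\le2$ and $t\ge\max\{1,|\kappa|\}$ is an integer, then $R_\alpha(P^t\|\Pi)\le F_\alpha(s)$ with $s=2t-2|\kappa|$.
\item If $\alpha>2$ and $t=2k$ for an integer $k\ge1$, then $R_\alpha(P^t\|\Pi)\le F_\alpha(s)$ with $s=2\kappa/\big((\alpha/2)^{1/k}-1\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\alpha=2$ there is equality, by \eqref{eq:F2}. For $\alpha\ne2$ it is enough to prove that every $m$-symmetric chain satisfies
\begin{equation}\label{eq:weak}
R_\alpha(P^t\|\Pi)\le F_\alpha(s)+c(\alpha,t)\ln m .
\end{equation}
Indeed, apply \eqref{eq:weak} to $P^{\otimes N}$. The left side is additive under products, so Proposition \ref{prop:tensor} gives
\[
NR_\alpha(P^t\|\Pi)\le NF_\alpha(s,P)+c(\alpha,t)\,n^2\ln(N+1),
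\]
and we may divide by $N$ and let $N\to\infty$.

Assume from now on that $P$ is $m$-symmetric, and put $C:=me^{F_\alpha(s)}$ and $q:=s+2|\kappa|$. The letters $A,B$ denote orbits in $\X$.

\emph{Item (i).} Here $q=2t$ and $\kappa<0$. Define $w:=\sum_A\pi(A)^{-\kappa/q}\one_A$. Then $\pi(w^{q/\kappa})\le m$. Proposition \ref{prop:orbit} and the triangle inequality give $\|Pw\|_{(q)}\le mC^{1/q}$.

Let $(X_i)$ be the stationary chain, and set
\[
\mathsf h:=h_t(X_0,X_t),\qquad W:=\E\Big[\prod_{i=1}^tw(X_i)\,\Big|\,X_0,X_t\Big].
\]
The kernel of the operator $(Pw)^t$, evaluated at $(X_0,X_t)$, is $\mathsf hW$, and it vanishes wherever $h_t$ does. Therefore
\[
\E[\mathsf hW^2]=\|(Pw)^t\|_{(2)}^2\le\|Pw\|_{(2t)}^{2t}\le m^{2t}C .
\]
The function $u\mapsto u^{2/\kappa}$ is convex on $(0,\infty)$. Jensen's inequality, followed by H\"older's inequality and stationarity, gives
\[
\E[W^{2/\kappa}]\le\E\prod_{i=1}^tw(X_i)^{2/\kappa}\le\pi(w^{2t/\kappa})\le m .
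\]
H\"older's inequality with exponents $1/(\alpha-1)$ and $1/(2-\alpha)$ now yields
\[
e^{(\alpha-1)R_\alpha(P^t\|\Pi)}=\E[\mathsf h^{\alpha-1}]
\le\E[\mathsf hW^2]^{\alpha-1}\,\E[W^{2/\kappa}]^{2-\alpha}\le(m^{2t}C)^{\alpha-1}m^{2-\alpha}.
\]
This proves \eqref{eq:weak}.

\emph{Item (ii).} Here $\kappa>0$ and $(s/q)^k=2/\alpha$. For $0\le j\le k$ put $\theta_j:=(s/q)^j$ and $\xi_j:=(1-\theta_j)/(2\kappa)$. Then
\[
\xi_0=0,\qquad\xi_{j+1}=\xi_j+\theta_j/q,\qquad\xi_k=1/(2p).
\]
In particular $q=1/\xi_1>2$. We claim that for all $A$ and $0\le j\le k$,
\begin{equation}\label{eq:ind}
\|\one_AP^j\|_{(1/\xi_j)}\le m^j\big(C\pi(A)^\kappa\big)^{\xi_j}.
\end{equation}
This is clear for $j=0$. For the induction step, consider the block $\one_AP\one_B$. Proposition \ref{prop:orbit} and taking adjoints give $\|\one_AP\one_B\|_{(q)}^q\le C\pi(A)^\kappa$. The row sums of its kernel are at most $1$. Its column sum at $y\in B$ is $P(y,A)$, which is constant on $B$ and hence at most $\pi(A)/\pi(B)$ by stationarity. Since $1-\theta_j=2\kappa\xi_j$, \ref{S:holder} gives
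\[
\|\one_AP\one_B\|_{(q/\theta_j)}\le\big(C\pi(A)^\kappa\big)^{\theta_j/q}\Big(\frac{\pi(A)}{\pi(B)}\Big)^{\kappa\xi_j}.
\]
By H\"older's inequality and \eqref{eq:ind} for $B$, in which the powers of $\pi(B)$ cancel,
\[
\|\one_AP\one_BP^j\|_{(1/\xi_{j+1})}\le m^j\big(C\pi(A)^\kappa\big)^{\xi_{j+1}}.
\]
Summing over $B$ completes the induction.

Two applications of \eqref{eq:ind} with $j=k$ give
\begin{equation}\label{eq:block}
\|\one_AP^{t}\one_B\|_{(p)}\le m^{t}C^{1/p}\big(\pi(A)\pi(B)\big)^{\kappa/(2p)}.
\end{equation}
Let $O$ be an orbit in $\X\times\X$. It is contained in some $A\times B$, and $h_t$ takes a constant value $\eta$ on it. Put $\nu:=(\pi\otimes\pi)(O)$, and let $J$ be the operator with kernel $\one_O$. Then $\|J\|_{(2)}^2=\nu$. By symmetry, the row sums of this kernel equal $\nu/\pi(A)$ on $A$, and its column sums equal $\nu/\pi(B)$ on $B$. Since $1-2/\alpha=\kappa/p$, \ref{S:holder} gives
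\[
\|J\|_{(\alpha)}\le\nu^{1/\alpha}\Big(\frac{\nu}{\sqrt{\pi(A)\pi(B)}}\Big)^{1-2/\alpha}=\nu^{1/p}\big(\pi(A)\pi(B)\big)^{-\kappa/(2p)}.
\]
Together with \eqref{eq:block}, this shows that
\[
\eta\nu=\Tr(J^*\one_AP^t\one_B)\le m^t(C\nu)^{1/p},\qquad\text{that is,}\qquad\eta^\alpha\nu\le m^{\alpha t}C^{\alpha-1}.
\]
Summing over $O$ gives $e^{(\alpha-1)R_\alpha(P^t\|\Pi)}\le m^{\alpha t+1}C^{\alpha-1}$, which proves \eqref{eq:weak}.
\end{proof}

For $\alpha>2$ the two entropy terms in $F_\alpha$ have the same sign, and they can be separated. Define
\[
\tls:=\sup\big\{\Ent(f^2)/\cE(f):0<\cE(f)<\infty\big\}.
\]

\begin{proposition}[Orders above two]\label{prop:ls}
For $\alpha>2$ and $\varepsilon>0$ we have $T_\alpha(\varepsilon)\le T_2(\varepsilon)+\kappa\tls$. If $\varepsilon\le1/4$, then also
\[
T_2(\varepsilon)\ge\frac\tau2\ln\frac1\varepsilon\qquad\text{and}\qquad T_2(\varepsilon)+\kappa\tls\le6\,T_\alpha(\varepsilon).
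\]
\end{proposition}

\begin{proof}
Convexity of $\Ent$ gives $\KL(\rho)\le\sum_ip_i\Ent(f_i^2)\le\tls\cE(\rho)$, which proves the first claim. By \eqref{eq:F2}, $\lambda_*^{T_2(\varepsilon)}\le e^\varepsilon-1\le\sqrt\varepsilon$ when $\varepsilon\le1/4$, which proves the second.

For the third, let $0<\cE(f)<\infty$. Apply \eqref{eq:ineq} to the single function $(f-\pi(f))/\sqrt{\Var_\pi f}$ and use \ref{S:roth}. This gives
\[
\kappa\Ent(f^2)\le T_\alpha(\varepsilon)\cE(f)+(\varepsilon+2\kappa)\Var_\pi f\le\big(T_\alpha(\varepsilon)+\tfrac94\tau\big)\cE(f).
\]
The claim follows because $\tau\le\frac32T_2(\varepsilon)$ and $T_2(\varepsilon)\le T_\alpha(\varepsilon)$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Average mixing times and their matching spectral bounds}

We first prove the main theorem. Recall $a_\alpha$ and $b_\alpha$ from \eqref{eq:ab}.

\begin{theorem}\label{thm:main}
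Let $P$ be irreducible, aperiodic and $\pi$-reversible. For all $\alpha>1$ and $\varepsilon>0$,
\[
a_\alpha T_\alpha(\varepsilon)-1\le\tav(\varepsilon,P)\le b_\alpha\big(T_\alpha(\varepsilon)+2|\kappa|\big)+2.
\]
In particular, $\tav(\varepsilon,P)/(1+T_\alpha(\varepsilon))$ lies between two positive constants that depend only on $\alpha$.
\end{theorem}

\begin{proof}
Write $T=T_\alpha(\varepsilon)$ and $\bar t=\tav(\varepsilon,P)$. Let $t$ be the even number in $\{\bar t,\bar t+1\}$. Proposition \ref{prop:lower} gives $F_\alpha(t/a_\alpha)<\varepsilon$, so $a_\alpha T\le\bar t+1$.

Since $F_\alpha$ is convex and tends to $0$, we have $F_\alpha(s)<\varepsilon$ for every $s>T$. If $\alpha\le2$, apply Proposition \ref{prop:upper}(i) to the least integer $t>T/2+|\kappa|$. This gives $\bar t\le T/2+|\kappa|+1$.

If $\alpha>2$, let $k$ be the least integer with $2k>b_\alpha(T+\kappa)$. Because $1/(e^x-1)\ge1/x-1/2$ for $x>0$, the number $s$ in Proposition \ref{prop:upper}(ii) satisfies $s\ge2k/b_\alpha-\kappa>T$. Hence $\bar t\le2k\le b_\alpha(T+\kappa)+2$.

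The last assertion follows since $\bar t\ge1$.
\end{proof}

The next three examples show that, for any fixed $\alpha$ and $\varepsilon$, each bound is attained up to an additive constant along a sequence of chains with $T_\alpha(\varepsilon)\to\infty$. The terms $O(1)$ depend on $\alpha$ and $\varepsilon$ only.

\begin{example}[Independent noise on the hypercube]\label{ex:cube}
Let $P=Q^{\otimes N}$, where $Q$ is the symmetric two-state chain with second eigenvalue $e^{-1}$. Then
\[
R_\alpha(P^t\|\Pi)=\frac N{\alpha-1}\ln\frac{(1+e^{-t})^\alpha+(1-e^{-t})^\alpha}2,\qquad F_2(s)=N\ln(1+e^{-s}).
\]
The first expression is of order $Ne^{-2t}$. Thus $\tav(\varepsilon,P)=\frac12\ln N+O(1)=\frac12T_2(\varepsilon)+O(1)$. Since $T_\alpha$ is non-decreasing in $\alpha$, the upper bound is attained for $\alpha\le2$ and the lower bound is attained for $\alpha\ge2$.
\end{example}

\begin{example}[Lazy walk on the complete graph]
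Let $\pi$ be uniform on $N$ points and let $P=e^{-1}I+(1-e^{-1})\Pi$. The state $I/N$ shows that $T_\alpha(\varepsilon)\ge\ln N-\varepsilon$. The triangle inequality in $\ell^\alpha(\pi\otimes\pi)$ gives $R_\alpha(P^t\|\Pi)\le p\ln(1+e^{-t}N^{1/p})$. Hence $\tav(\varepsilon,P)\le p^{-1}\ln N+O(1)$, and the lower bound is attained for $\alpha<2$.
\end{example}

\begin{example}[A birth-and-death chain with doubly exponential weights]\label{ex:bd}
For $r>1$ and $\delta\in(0,1)$, consider the weighted random walk on $\{0,\dots,d\}$ with a loop of weight $c_0=1$ at $0$ and weight $c_j=\delta^{r^j}$ on the edge $\{j-1,j\}$, $1\le j\le d$. With $c_{d+1}=0$, its stationary distribution is $\pi(j)\propto c_j+c_{j+1}$.

Let $\alpha>2$. Fix $k\ge1$, $d=k+1$ and $1<v<r<(\alpha/2)^{1/k}$, and let $\delta\to0$. Then $\pi(j)\sim c_j$, and $P(j,j-1)\to1$ for $j\ge1$. Since $h_{2k}(d,d)\ge P^k(d,1)^2/\pi(1)$,
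\[
\pi(d)^2h_{2k}(d,d)^\alpha\ge(1-o(1))\,\delta^{\,r(2r^k-\alpha)}\to\infty .
\]
So $\tav(\varepsilon,P)>2k$ for small $\delta$.

We now bound $T_\alpha(\varepsilon)$. We have $h_2(0,0)\to1$. For $j\ge1$, the inequality $r^2-2r\ge-1$ gives
\[
h_2(j,j)=\sum_i\frac{P(j,i)^2}{\pi(i)}\le(1+o(1))\Big(\frac1{c_{j-1}}+\frac{c_{j+1}}{c_j^2}\Big)\le(2+o(1))\,\delta^{-r^{j-1}}.
\]
As $v<r$, it follows that $\sum_j\pi(j)(h_2(j,j)-1)^v\to0$. In particular $\Tr(P^2-\Pi)\to0$, so $\tau\to0$ and $T_2(\varepsilon)\to0$. Moreover, for small $\delta$, \eqref{eq:tr2} with $K=P^2-\Pi$ and a state of rank one gives $(1-1/v)\Ent(f^2)\le2\cE(f)$ whenever $\pi(f)=0$. By \ref{S:roth}, $\tls\le2v/(v-1)+2\tau$. Proposition \ref{prop:ls} therefore gives
\[
\limsup_{\delta\to0}T_\alpha(\varepsilon)\le\frac{2\kappa v}{v-1}.
\]
If $v$ is close enough to $(\alpha/2)^{1/k}$, then $v/(v-1)<1+k/\ln(\alpha/2)$. For each $k$ we thus obtain a chain with
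\[
\tav(\varepsilon,P)>2k\ge b_\alpha T_\alpha(\varepsilon)-2\ln(\alpha/2).
\]
So the upper bound is attained for $\alpha>2$.
\end{example}

\subsection{Comparison of Markov chains}

Once $\pi$ is fixed, the chain enters \eqref{eq:ineq} only through $\cE$. This gives a comparison theorem. For an irreducible $\pi$-reversible generator $G$, we define $\tav(\varepsilon,G):=\inf\{t>0:R_\alpha(e^{tG}\|\Pi)<\varepsilon\}$, and we define $T_\alpha(\varepsilon,G)$ by \eqref{eq:ineq} with the Dirichlet form $\cE_G(f)=\langle f,-Gf\rangle_\pi$.

\begin{theorem}\label{thm:comp}
Let $\alpha>1$ and $\varepsilon>0$, and let all chains below be irreducible and reversible with respect to the same $\pi$.
\begin{enumerate}[label=(\roman*)]
\item In continuous time, $a_\alpha T_\alpha(\varepsilon,G)\le\tav(\varepsilon,G)\le b_\alpha T_\alpha(\varepsilon,G)$. Consequently, if $\cE_G\le A\,\cE_{G'}$, then
\[
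\tav(\varepsilon,G')\le\frac{b_\alpha}{a_\alpha}A\,\tav(\varepsilon,G).
\]
\item Suppose that $P(x,x)\ge2/3$ and $Q(x,x)\ge1/2$ for all $x$, and that $\langle f,(I-P)f\rangle_\pi\le A\langle f,(I-Q)f\rangle_\pi$ for all $f$. Then
\[
\tav(\varepsilon,Q)\le\frac{2b_\alpha}{a_\alpha}A\big(\tav(\varepsilon,P)+1\big)+2b_\alpha|\kappa|+2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Item (i): for $P=e^{G/N}$ we have $T_\alpha(\varepsilon,P)=NT_\alpha(\varepsilon,G)$ and $|\tav(\varepsilon,P)-N\tav(\varepsilon,G)|\le1$. Apply Theorem \ref{thm:main}, divide by $N$ and let $N\to\infty$. The comparison follows because \eqref{eq:ineq} gives $T_\alpha(\varepsilon,G')\le AT_\alpha(\varepsilon,G)$.

Item (ii): the eigenvalues of $P$ lie in $[1/3,1]$, where $\ln(1/\lambda)\le2(1-\lambda)$. Those of $Q$ lie in $[0,1]$, where $1-\lambda\le\ln(1/\lambda)$. So the energy of $P$ is at most $2A$ times that of $Q$, and $T_\alpha(\varepsilon,Q)\le2AT_\alpha(\varepsilon,P)$. Now apply Theorem \ref{thm:main} to both chains.
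\end{proof}

A standard pair of chains shows that the restriction to $\alpha>1$ is necessary.

\begin{example}[Complete graph and expander]\label{ex:exp}
Let $0<\alpha\le1$, where $R_1$ is the Kullback--Leibler divergence. On $N$ points, take $G=\Pi-I$ and $G'=Q-I$, where $Q$ is simple random walk on a $3$-regular expander. Then $\cE_G\le A\cE_{G'}$ with $A$ independent of $N$. By monotonicity in $\alpha$ and convexity,
\[
R_\alpha(e^{tG}\|\Pi)\le R_1(e^{tG}\|\Pi)\le e^{-t}\ln N,
\]
so $\tav(\varepsilon,G)=O(\ln\ln N)$. At time $t=\frac1{10}\ln N$, the second chain has made at most $2t$ jumps with probability $1-o(1)$, while every ball of radius $2t$ has $\pi$-measure $o(1)$. By data processing, $R_\alpha(e^{tG'}\|\Pi)\to\infty$. Thus $\tav(\varepsilon,G')\ge\frac1{10}\ln N$ for large $N$.
\end{example}

\begin{remark}
\citet{WC23} also treat $0<\alpha<1$. We do not obtain matching bounds in that range. Example \ref{ex:exp} shows that they cannot be given by any quantity that, like $T_\alpha$, changes by a bounded factor when the Dirichlet form does.
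\end{remark}

\subsection{Average and worst-case mixing times}

Let $\widetilde R_\alpha(x,t):=\frac1{\alpha-1}\ln\sum_y\pi(y)h_t(x,y)^\alpha$ be the R\'enyi divergence of $P^t(x,\cdot)$ with respect to $\pi$. It is non-decreasing in $\alpha$. The worst-case mixing time is
\[
\two(\varepsilon,P):=\min\{t\ge1:\max_x\widetilde R_\alpha(x,t)<\varepsilon\}.
\]
We bound it by applying Theorem \ref{thm:main} at a large order, using the fact that $b_\alpha$ grows only logarithmically. At fixed $\varepsilon$, the resulting factor is the iterated logarithm familiar from \citet{DS96}.

\begin{theorem}\label{thm:worst}
Let $P$ be irreducible, aperiodic and $\pi$-reversible. For $\alpha>2$ and $0<\varepsilon\le1/4$,
\[
\tav(\varepsilon,P)\le\two(\varepsilon,P)\le\frac{134}{\kappa}\ln\Big(3+\frac{\ln(1/\pi_{\min})}{\ln(1/\varepsilon)}\Big)\,\tav(\varepsilon,P).
\]
\end{theorem}

\begin{proof}
The first inequality is immediate. Put $\bar t=\tav(\varepsilon,P)$ and $\beta:=3+\ln(1/\pi_{\min})/\ln(1/\varepsilon)$. Theorem \ref{thm:main} gives $T_\alpha(\varepsilon)\le2(\bar t+1)\le4\bar t$. By Proposition \ref{prop:ls},
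\[
T_\beta(\varepsilon)\le T_2(\varepsilon)+\tls\le24\,\bar t/\kappa .
\]
Since $b_\beta\le2\ln\beta$, Theorem \ref{thm:main} at order $\beta$ gives
\[
t_1:=\bar t_{\mathrm{mix}}^{(R_\beta)}(\varepsilon,P)\le2\big(T_\beta(\varepsilon)+2\big)\ln\beta+2\le\frac{54\ln\beta}{\kappa}\,\bar t .
\]
Keeping only the terms of one starting point $x$ in $R_\beta(P^{t_1}\|\Pi)$, we find
\[
\ln\|h_{t_1}(x,\cdot)\|_2^2=\widetilde R_2(x,t_1)\le\widetilde R_\beta(x,t_1)\le\varepsilon+\frac{\ln(1/\pi_{\min})}{\beta-1}\le2\ln\frac1\varepsilon .
\]
Let $t_2:=\lceil\frac32\tau\ln(1/\varepsilon)\rceil$. By Proposition \ref{prop:ls}, $t_2\le3T_2(\varepsilon)+1\le13\bar t$. With $t=t_1+t_2$ we have $\|h_t(x,\cdot)-1\|_2^2\le\lambda_*^{2t_2}\varepsilon^{-2}\le\varepsilon$ for every $x$. Therefore
\[
h_{2t}(x,y)-1=\langle h_t(x,\cdot)-1,\,h_t(y,\cdot)-1\rangle_\pi\le\varepsilon
\]
for all $x,y$. It follows that $\widetilde R_\alpha(x,2t)\le\ln(1+\varepsilon)<\varepsilon$, so $\two(\varepsilon,P)\le2(t_1+t_2)$.
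\end{proof}

\begin{example}[The logarithmic factor is needed]\label{ex:worst}
Fix $\alpha>2$ and $\varepsilon\le1/4$. Take the chain of Example \ref{ex:bd} with $r=\alpha$, $\delta=\varepsilon/9$ and any $d\ge2$. Since $\sum_{j\ge1}c_j\le2\delta$, the normalizing constant $Z=1+2\sum_{j\ge1}c_j$ of $\pi$ is at most $1+4\delta$. We have
\[
\pi(j)P(j,j-1)=c_j/Z,\qquad h_1(j,j-1)\le Z/c_{j-1},\qquad h_1(0,0)\le Z,
\]
and $c_jc_{j-1}^{1-\alpha}=c_{j-1}$ for $j\ge2$. Hence
\[
e^{(\alpha-1)R_\alpha(P\|\Pi)}\le Z^{\alpha-2}\Big(1+2\sum_{j=1}^dc_jc_{j-1}^{1-\alpha}\Big)\le(1+8\delta)^{\alpha-1},
\]
and $\tav(\varepsilon,P)=1$. For $t<d$ we have $P^t(d,0)=0$, so $\widetilde R_\alpha(d,t)\ge-\ln(1-\pi(0))>1/4$. Thus $\two(\varepsilon,P)\ge d$. On the other hand $\pi_{\min}\ge c_d/Z$, so $\ln(1/\pi_{\min})\le4\alpha^d\ln(1/\varepsilon)$, and the logarithmic factor in Theorem \ref{thm:worst} is at most $d\ln\alpha+\ln6$. The theorem is therefore sharp up to a constant that depends only on $\alpha$, uniformly in $\varepsilon$ and $d$.
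\end{example}

\begin{thebibliography}{99}
\small
\bibitem[Araki(1990)]{A90} H. Araki. On an inequality of Lieb and Thirring. \emph{Lett. Math. Phys.} 19 (1990), 167--170.

\bibitem[Diaconis and Saloff-Coste(1993)]{DS93} P. Diaconis and L. Saloff-Coste. Comparison theorems for reversible Markov chains. \emph{Ann. Appl. Probab.} 3 (1993), 696--730.

\bibitem[Diaconis and Saloff-Coste(1996)]{DS96} P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.} 6 (1996), 695--750.

\bibitem[Dolbeault et~al.(2006)]{DFLP06} J. Dolbeault, P. Felmer, M. Loss and E. Paturel. Lieb--Thirring type inequalities and Gagliardo--Nirenberg inequalities for systems. \emph{J. Funct. Anal.} 238 (2006). arXiv:math-ph/0506052.

\bibitem[Frank and Lieb(2012)]{FL12} R. L. Frank and E. H. Lieb. Entropy and the uncertainty principle. \emph{Ann. Henri Poincar\'e} 13 (2012), 1711--1717.

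\bibitem[George et~al.(2024)]{GZB24} I. George, A. Zheng and A. Bansal. Divergence inequalities with applications in ergodic theory. arXiv:2411.17241.

\bibitem[Gross(1975)]{G75} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97 (1975), 1061--1083.

\bibitem[Hermon(2018)]{H18} J. Hermon. On sensitivity of uniform mixing times. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 54 (2018). arXiv:1607.01672.

\bibitem[Hermon and Kozma(2020)]{HK20} J. Hermon and G. Kozma. Sensitivity of mixing times of Cayley graphs. arXiv:2008.07517.

\bibitem[Hermon and Peres(2018)]{HP18} J. Hermon and Y. Peres. A characterization of $L_2$ mixing and hypercontractivity via hitting times and maximal inequalities. \emph{Probab. Theory Related Fields} 170 (2018). arXiv:1609.07557.

\bibitem[Lindblad(1975)]{L75} G. Lindblad. Completely positive maps and entropy inequalities. \emph{Comm. Math. Phys.} 40 (1975), 147--151.

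\bibitem[Rothaus(1985)]{Ro85} O. S. Rothaus. Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 64 (1985), 296--313.

\bibitem[Rumin(2011)]{Ru11} M. Rumin. Balanced distribution-energy inequalities and related entropy bounds. \emph{Duke Math. J.} 160 (2011). arXiv:1008.1674.

\bibitem[Russo(1977)]{Ru77} B. Russo. On the Hausdorff--Young theorem for integral operators. \emph{Pacific J. Math.} 68 (1977), 241--253.

\bibitem[Simon(2005)]{S05} B. Simon. \emph{Trace Ideals and Their Applications}, 2nd ed. American Mathematical Society, 2005.

\bibitem[Vandenbroucque et~al.(2026)]{VEG26} A. Vandenbroucque, A. R. Esposito and M. Gastpar. Contraction of R\'enyi divergences for discrete channels. arXiv:2609.34570.

\bibitem[Wang and Choi(2023)]{WC23} Y. Wang and M. C. H. Choi. Information divergences of Markov chains and their applications. arXiv:2312.04863.

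\bibitem[Wang and Choi(2024)]{WC24} Y. Wang and M. C. H. Choi. Information-theoretic classification of the cutoff phenomenon in Markov processes. arXiv:2407.06982.

\bibitem[Wolfer and Alquier(2024)]{WA24} G. Wolfer and P. Alquier. Optimistic estimation of convergence in Markov chains with the average-mixing time. arXiv:2402.10506.
\end{thebibliography}

\end{document}
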